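# A Sharp Window Threshold for Topological Residual Asymmetry, and the Unimodality of the Planar Cluster Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological Residual Asymmetry (TRA) orients a pair of variables by comparing the minimum spanning trees of two rank-transformed residual clouds over a window of edge lengths. It presumes that the cloud with independent coordinates scores higher, and we ask for which windows this is true. For windows on the scale $n^{-1/2}$ of a typical edge, we find a sharp threshold. Up to and including the threshold, TRA is consistent for every identifiable additive-noise model with densities. Beyond it, TRA converges to the wrong direction on some linear models with Gaussian noise, even with oracle regressions. The proof rests on a new theorem in continuum percolation: the number of clusters per unit area in the planar Gilbert graph is unimodal in the mean degree and strictly concave up to its peak, which lies between $1.5$ and $1.8$.

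## 1. Introduction

In an additive-noise model (ANM) $Y=f(X)+\varepsilon$, the residual of $Y$ on $X$ is independent of $X$, while the residual of $X$ on $Y$ usually depends on $Y$ (Hoyer et al., 2009). Any score that is uniquely maximized by independence can therefore recover the direction. El Bouchattaoui (2026) proposed a geometric candidate. One replaces each regressor–residual cloud by its ranks, builds its Euclidean minimum spanning tree (MST), and measures how far the edge lengths reach into a window $[\alpha,\beta]$. The motivating picture is that a two-dimensional "bulk" has longer edges than a one-dimensional "tube".

That picture compares two extremes. At fixed noise the reverse cloud is denser than uniform in some places and sparser in others, so its tree has both shorter and longer edges. Which effect wins depends on the window. We ask: **how high can the window be placed before the score stops pointing to the cause?**

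We answer this in the thermodynamic regime $\alpha_n=\theta\beta_n$, $\pi n\beta_n^2\to\nu\in(0,\infty)$, where the score has a nondegenerate limit. Our contributions are as follows.

1. **A sharp threshold** (Theorem 3.7). For each $\theta\in(0,1)$ there is a finite $\nu_\theta$ such that TRA is consistent for all identifiable ANMs if and only if $\nu\le\nu_\theta$. We compute the worst limiting score above $\nu_\theta$. Every identifiable ANM with positive densities is misoriented once $\nu$ is large enough. Windows with $\alpha_n=0$ never fail.
2. **The shape of the cluster density** (Theorem 3.5). The threshold exists because the cluster density of the planar Gilbert graph has a single peak and is concave before it. This also determines which distributions on a square maximize the limiting number of components of a random geometric graph (Corollary 3.6).
3. **A law of large numbers for the score** (Theorem 3.4). It allows ranks and pooled cross-fitted residuals, and needs neither smoothness nor a rate for the regressions.

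## 2. Related Work

Consistency of ANM orientation is known for entropy scores (Kpotufe et al., 2014) and for HSIC (Mooij et al., 2016). Both rest on quantities that are extremal at independence by construction, whereas for TRA this extremality is the point at issue. El Bouchattaoui (2026) studies windows of order $n^{-2/3}$, with vanishing noise or with binned residuals, and Souto & Diamantis (2026) discuss the method within topology-assisted causal discovery. We take the definition of the score from the former and use no theorem from either.

Power-weighted MST lengths estimate integrals of powers of the density (Steele, 1988). Applied to ranks, such graph functionals estimate Rényi information (Póczos et al., 2010; Pál et al., 2010). Edge counts of geometric graphs give consistent tests of uniformity at every mean degree (Ebner et al., 2020). In these cases the limit is the integral of a power, Jensen's inequality identifies the extremal law, and there is no threshold. The function that replaces the power for TRA has no known closed form and, when $\theta>0$, is neither convex nor concave.

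That function is an average of the cluster density $F$ of continuum percolation, whose link to MSTs is classical (Aldous & Steele, 1992; Bezuidenhout et al., 1998). It is known that $F$ is continuously differentiable and that $F(\mu)+\mu^2/2$ is convex (Jiang et al., 2011; Chebunin & Last, 2024, following Aizenman et al., 1987). Mitsche & Penrose (2021, Proposition 2.3) show that $F$ increases near zero and that $F(\mu)/\mu$ is nonincreasing. Penrose & Yang (2025) treat the dense limit, and Quintanilla & Torquato (1996) evaluate cluster integrals. We know of no earlier proof that $F$ has only one local maximum. The known convexity bounds $F''$ from below, and we need a bound from above.

Our proof borrows three standard devices. These are the empty lens of the relative neighbourhood graph (Toussaint, 1980), the $60^\circ$ property of Euclidean MSTs, and the estimation of cluster integrals by sums over trees (O. Penrose, 1967).

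## 3. Theoretical Setup

Appendix A states the published results we use, and Appendix B contains all proofs. We observe $n$ i.i.d. copies $(X_i,Y_i)$ of $(X,Y)$ and write $m(y):=\mathbb E[X\mid Y=y]$. The indices are split deterministically into a fixed number $K$ of folds, and $k(i)$ is the fold of $i$. Given fitted regressions $\hat f^{(k)},\hat m^{(k)}$, the residual clouds are

$$
\mathcal R_{Y|X}=\{(X_i,\;Y_i-\hat f^{(k(i))}(X_i))\}_{i\le n},\qquad
\mathcal R_{X|Y}=\{(Y_i,\;X_i-\hat m^{(k(i))}(Y_i))\}_{i\le n}.
$$

**Copula standardization.** For a cloud $\mathcal R$ of $n$ points, let $\widetilde{\mathcal R}$ be the cloud of coordinatewise ranks divided by $n+1$, with ties broken by index. Let $N_t(\cdot)$ count the components of the graph that joins points at distance at most $t$. Put $\Psi_{\alpha,\beta}(t):=(\min\{t,\beta\}-\alpha)_+$. Exactly $N_t-1$ MST edges are longer than $t$, so

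$$
\mathrm{TP}(\mathcal R):=\frac{\sum_{e\in\mathrm{MST}(\widetilde{\mathcal R})}\Psi_{\alpha_n,\beta_n}(|e|)}{(n-1)(\beta_n-\alpha_n)}
=\frac1{\beta_n-\alpha_n}\int_{\alpha_n}^{\beta_n}\frac{N_t(\widetilde{\mathcal R})-1}{n-1}\,dt. \tag{1}
$$

**Definition 3.1** (TRA; El Bouchattaoui, 2026). The score is $\Delta_n:=\mathrm{TP}(\mathcal R_{Y|X})-\mathrm{TP}(\mathcal R_{X|Y})$. A positive value is read as $X\to Y$ and a negative value as $Y\to X$.

**Thermodynamic scale.** Throughout,

$$
\alpha_n=\theta\beta_n,\qquad \theta\in[0,1),\qquad \pi n\beta_n^2\to\nu\in(0,\infty). \tag{2}
$$

Thus $\theta^2\nu$ and $\nu$ are the limiting mean degrees of a uniform cloud at the two ends of the window.

Let $\mathcal P$ be a Poisson process of intensity $\mu/\pi$ on $\mathbb R^2$. Joining points at distance at most $1$ gives the Gilbert graph with mean degree $\mu$. Let $C$ be the cluster of the origin in $\mathcal P\cup\{0\}$. With $1/\infty=0$, define

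$$
\rho(\mu):=\mathbb E\,|C|^{-1},\qquad F(\mu):=\mu\rho(\mu).
$$

Then $\rho$ is the number of clusters per point and $F/\pi$ is the number per unit area. Their windowed versions are

$$
h_\theta(\nu):=\frac1{1-\theta}\int_\theta^1\rho(\nu s^2)\,ds,\qquad H_\theta(\nu):=\nu h_\theta(\nu).
$$

**Core intuition.** By (1), TRA counts clusters. Take a uniform cloud and move a small fraction of its points into a thin tube. The tube contributes almost no clusters, and the remaining bulk becomes sparser. If the mean degree is beyond the peak of $F$, the sparser bulk has *more* clusters than the original. A cloud that is partly tube then outscores a pure bulk. The main work is to show that no cloud can do so before the peak.

**Assumption 3.2** (Model). $Y=f(X)+\varepsilon$, where $f$ is Borel, $X$ and $\varepsilon$ are independent and have Lebesgue densities, $\mathbb E|X|<\infty$, and $\mathbb E\varepsilon=0$.

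The pair $(Y,X-m(Y))$ then has a density, and we write $c$ for its copula density on $[0,1]^2$. The model is *identifiable* if there is no representation $X=u(Y)+\eta$ with $\eta$ independent of $Y$. Such a $u$ must equal $m$ up to a constant. So the model is identifiable exactly when $c$ is not almost everywhere equal to $1$.

**Assumption 3.3** (Estimation error).

(i) For each $k$, both $\int\min\{1,|\hat f^{(k)}-f|\}\,d\mathbb P_X$ and $\int\min\{1,|\hat m^{(k)}-m|\}\,d\mathbb P_Y$ tend to $0$ in probability.

(ii) With probability tending to $1$, the tuple of fits belongs to a list of at most $e^{o(n)}$ tuples of Borel functions. The list is deterministic or independent of the sample.

**Remarks.** Oracle regressions satisfy (ii) with a list of length one, and so do arbitrary regressions trained on a separate sample. Condition (ii) also covers spline or series fits in a fixed basis with $o(n/\log n)$ coefficients stored to $O(\log n)$ bits each, whether or not they are cross-fitted.

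**Theorem 3.4** (Limit of the score). *Under (2) and Assumptions 3.2–3.3,*

$$
\Delta_n\xrightarrow{\ \mathbb P\ }\Delta(\theta,\nu):=\frac1\nu\Big(H_\theta(\nu)-\int_{[0,1]^2}H_\theta(\nu c(z))\,dz\Big).
$$

### 3.1. The shape of the cluster density

**Theorem 3.5** (Unimodality). *There is $\mu_*\in(1.5,\,1.8)$ such that $F$ is strictly increasing on $[0,\mu_*]$ and strictly decreasing on $[\mu_*,\infty)$. Moreover, $F$ is strictly concave on $[0,1.8]$.*

**Corollary 3.6** (Laws with the most components). *Draw $n$ i.i.d. points from an atomless law on $[0,1]^2$, and let $\pi nt_n^2\to\mu\in(0,\infty)$. Consider the limit of $N_{t_n}/n$ as a function of the law.*

- *If $\mu\le\mu_*$, the uniform law is its unique maximizer.*
- *If $\mu>\mu_*$, the maximizers are exactly the laws $\frac{\mu_*}{\mu}\mathrm{Leb}+(1-\frac{\mu_*}{\mu})S$, where $S$ is an atomless singular probability measure.*

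### 3.2. The sharp threshold

Call the window $(\theta,\nu)$ *universally consistent* if $\mathbb P(\Delta_n>0)\to1$ whenever Assumptions 3.2–3.3 hold and the model is identifiable.

**Theorem 3.7** (Sharp window threshold). *For $\theta\in(0,1)$, the equation*

$$
\theta\,\rho(\theta^2\nu)=\rho(\nu)+\int_\theta^1\rho(\nu s^2)\,ds \tag{3}
$$

*has a unique positive root $\nu_\theta$, and $\mu_*<\nu_\theta<\mu_*/\theta^2$. Put $\nu_0:=\infty$. The window $(\theta,\nu)$ is universally consistent if and only if $\nu\le\nu_\theta$. More precisely:*

*(i) If $\nu\le\nu_\theta$, then $\Delta(\theta,\nu)>0$ for every identifiable model.*

*(ii) If $\nu>\nu_\theta$, then*

$$
\inf_{\text{identifiable models}}\Delta(\theta,\nu)=-\frac{H_\theta(\nu_\theta)-H_\theta(\nu)}{\nu}<0.
$$

*The infimum is the same over models $Y=X+\varepsilon$ in which $\varepsilon\sim\mathcal N(0,1)$ and $X$ has a smooth positive density with Gaussian tails.*

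*(iii) Fix $\theta>0$ and an identifiable model in which $X$ and $\varepsilon$ have everywhere positive densities. Then $\Delta(\theta,\nu)<0$ for all sufficiently large $\nu$.*

When $\Delta(\theta,\nu)<0$, TRA reports $Y\to X$ with probability tending to one. Abstaining when $|\Delta_n|\le\tau_n$, with $\tau_n\to0$, does not prevent this.

## 4. Choosing the Window

We report no simulations. The bounds on $\mu_*$ already give explicit rules, valid for every ratio $\theta$ compatible with the stated condition.

| Window | Universally consistent? |
|---|---|
| $\alpha_n=0$ and $\beta_n=b/\sqrt n$, any $b>0$ | yes |
| $\beta_n=b/\sqrt n$ with $0<b\le0.69$ | yes |
| $\alpha_n=a/\sqrt n$ with $a\ge0.76$ | no |

Equation (3) decides the remaining cases. It involves only the homogeneous Poisson process and does not depend on the data.

The original proposal takes $\alpha_n=\kappa n^{-2/3}$ and $\beta_n=c_\beta\alpha_n$. This corresponds to $\nu=0$, about which our theorems make no claim. However, its mean degree $\pi\kappa^2c_\beta^2n^{-1/3}$ decays slowly. For the illustrative values $\kappa=1$ and $c_\beta=2$, it runs from about $3.4$ to about $1.0$ over the sample sizes $50\le n\le2000$ used in that paper. This suggests checking the constants against (3) in practice.

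**Conclusion.** At the thermodynamic scale, independence maximizes the TRA profile exactly up to the peak of the windowed cluster density. Setting the lower end of the window to zero removes the failure. Our proof of unimodality uses planar geometry, and we leave dimensions three and higher open.

## Impact Statement

This work is theoretical. It identifies settings in which a causal discovery method is systematically wrong, and gives rules for avoiding them when the additive-noise model holds.

## A. Background

### A.1. Minimum spanning trees

An MST minimizes $\sum_e\psi(|e|)$ over spanning trees for every nondecreasing $\psi$. When distances are distinct, $\{x,y\}$ is an MST edge exactly when no path from $x$ to $y$ has all its steps shorter than $|x-y|$. Two edges of a planar Euclidean MST that share a vertex make an angle of at least $60^\circ$.

A point in the plane has at most five neighbours within distance $t$ that are pairwise farther apart than $t$. Hence deleting a point changes $N_t$ by at most $4$.

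### A.2. The Gilbert graph

Write $B(x)$ for the closed unit disc centred at $x$. We use the Mecke formula and the following three facts.

**Component counts** (Mitsche & Penrose, 2021, Theorems 2.1 and 3.13, extending M. D. Penrose, 2003, Theorem 13.25). Take $n$ i.i.d. points from an atomless law on $\mathbb R^2$ whose absolutely continuous part has density $p$. If $\pi nt_n^2\to\mu\in(0,\infty)$, then

$$
N_{t_n}/n\xrightarrow{\ \mathbb P\ }\int p\,\rho(\mu p)=\mu^{-1}\int F(\mu p). \tag{4}
$$

**Subcriticality** (Hall, 1985). The critical intensity for overlapping discs of radius one exceeds $0.174$. In our normalization, $C$ is almost surely finite for $\mu\le2.18$.

**Mass transport.** If $u(x,C)\ge0$ is invariant under joint translations, the Mecke formula and stationarity give

$$
\mathbb E\big[u(0,C);\,|C|<\infty\big]=\mathbb E\Big[|C|^{-1}\sum_{x\in C}u(x,C);\,|C|<\infty\Big]. \tag{5}
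$$

### A.3. Bounded differences

Let $V$ be a function of $n$ independent variables that changes by at most $d$ when one of them changes. Then $\mathbb P(|V-\mathbb EV|>\eta)\le2\exp(-2\eta^2/(nd^2))$ (McDiarmid, 1989).

## B. Proofs

### B.1. Theorem 3.4

**Auxiliary lemmas.** Ranking moves points by order $n^{-1/2}$, which is the scale of the window, so Hausdorff stability is not enough. We use instead that nearby points move together.

**Lemma B.1** (I.i.d. rank clouds). *If $\mathcal R$ is an i.i.d. sample from an absolutely continuous law with copula density $p$, then $\mathbb E\,\mathrm{TP}(\mathcal R)\to\nu^{-1}\int H_\theta(\nu p)$.*

**Lemma B.2** (Changing one point). *Replacing one point of any cloud changes $\mathrm{TP}$ by at most $d_n:=16/((1-\theta)(n-1))$.*

**Lemma B.3** (Small shears). *Let $(U,V)$ have a density. For each $\delta>0$ there is $\delta'>0$ such that every Borel $u$ with $\mathbb E\min\{1,|u(U)|\}\le\delta'$ satisfies $d_{\mathrm{TV}}\big((U,V+u(U)),(U,V)\big)\le\delta$.*

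**Proof of Theorem 3.4.** Fix one of the two directions. Let $Q$ be the law of its oracle regressor–residual pair, and $p$ its copula density. Thus $p=1$ in the forward direction and $p=c$ in the reverse direction. Fix $\eta>0$, set $\delta=(1-\theta)\eta/32$, and take $\delta'$ from Lemma B.3.

**Step 1: deterministic fits.** Fix a tuple of functions whose errors in Assumption 3.3(i) are at most $\delta'$. The resulting cloud has independent points, each with law within $\delta$ of $Q$ in total variation. Couple it to an i.i.d. sample from $Q$ so that the expected number of differing points is at most $n\delta$. By Lemma B.2, the two expected values of $\mathrm{TP}$ differ by at most $n\delta d_n\le\eta$. Lemma B.1 and Section A.3 now give, for all large $n$ and uniformly over such tuples,

$$
\mathbb P\Big(\Big|\mathrm{TP}-\nu^{-1}\!\int H_\theta(\nu p)\Big|>3\eta\Big)\le2\exp\big(-\eta^2(1-\theta)^2n/512\big).
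$$

**Step 2: estimated fits.** Condition on the list in Assumption 3.3(ii). Take a union bound over its members with errors at most $\delta'$. There are at most $e^{o(n)}$ of them, and the fitted tuple is among them with probability tending to one. Hence $\mathrm{TP}\to\nu^{-1}\int H_\theta(\nu p)$ in probability. Subtracting the two directions proves the theorem. ∎

#### B.1.1. Proof of lemmas

**Proof of Lemma B.1.** Apply the population marginal distribution functions to obtain an i.i.d. sample $\mathcal W=\{W_i\}$ with density $p$. Let $\widetilde W_i$ be the corresponding points of $\widetilde{\mathcal R}$.

Fix $\epsilon\in(0,1/3)$ and cut $[0,1]$ into $M=\lceil n^{3/4}\rceil$ equal cells. By Chernoff's bound, with probability tending to one, every cell contains between $(1-\epsilon)n/M$ and $(1+\epsilon)n/M$ values of each coordinate. An interval of length $r$ contains at least $rM-2$ cells and meets at most $rM+2$. A difference of ranks counts the sample values in an interval. So on this event, for all $i,j$,

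$$
\big|\,|\widetilde W_i-\widetilde W_j|-|W_i-W_j|\,\big|\le\epsilon|W_i-W_j|+O(n^{-3/4}).
$$

For $t=s\beta_n$ with $s>0$ fixed and $n$ large, it follows that

$$
N_{(1+3\epsilon)t}(\mathcal W)\le N_t(\widetilde{\mathcal R})\le N_{(1-3\epsilon)t}(\mathcal W).
$$

Apply (4) and let $\epsilon\downarrow0$, using that $\rho$ is bounded and continuous (Lemma B.4). This gives $N_{s\beta_n}(\widetilde{\mathcal R})/n\to\int p\,\rho(\nu s^2p)$ in probability. Bounded convergence in (1) finishes the proof. ∎

**Proof of Lemma B.2.** Work with integer ranks, and put $a=(n+1)\alpha_n$ and $b=(n+1)\beta_n$. For any finite planar set, let

$$
L:=\sum_{e\in\mathrm{MST}}\Psi_{a,b}(|e|)=\int_a^b(N_t-1)\,dt.
$$

For the rank cloud, $\mathrm{TP}=L/((n-1)(1-\theta)b)$.

First delete one point without moving the others. By Section A.1, $L$ changes by at most $4b$.

Next close the empty row and column, which gives the rank cloud of the remaining $n-1$ points. No distance increases, so $L$ does not increase. For a bound in the other direction, take an MST of the closed-up cloud and reopen the two gaps. An edge lengthens by at most $1$ for each gap it crosses, and its $\Psi_{a,b}$-value can change only if it was shorter than $b$.

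Each column holds one point. So the tree edges shorter than $b$ that cross the column gap form a forest on at most $2b$ vertices, and there are at most $2b$ of them. The same holds for the row gap. Thus reopening increases $L$ by at most $4b$.

Deleting a point and re-ranking therefore changes $L$ by at most $8b$. Two clouds that differ in one point reduce to the same cloud, so their values of $L$ differ by at most $16b$. ∎

**Proof of Lemma B.3.** Let $p$ be the density of $(U,V)$, and put $\omega(x,s):=\int|p(x,y-s)-p(x,y)|\,dy$. For almost every $x$ we have $\omega(x,s)\le2p_U(x)$, and $\omega(x,s)\to0$ as $s\to0$. The total variation distance equals $\frac12\int\omega(x,u(x))\,dx$.

If the lemma failed, there would be functions $u_j$ with $u_j(U)\to0$ in probability and with distance above $\delta$. Dominated convergence along an almost surely convergent subsequence rules this out. ∎

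### B.2. Theorem 3.5

**Auxiliary lemmas.** Fix a unit vector $\mathbf e$. The lens $B(0)\cap B(\mathbf e)$ has area $\pi\ell$, where

$$
\ell=\frac23-\frac{\sqrt3}{2\pi}=0.391002\ldots
$$

Define

$$
q(\mu):=\mathbb P\big((C\setminus\{0\})\cap B(\mathbf e)=\emptyset\big),\qquad g(\mu):=\rho(\mu)-\tfrac12\mu q(\mu).
$$

Thus $q$ is the probability that no path through Poisson points joins $0$ to $\mathbf e$.

**Lemma B.4** (Derivative formula). *We have*

$$
\rho(\mu)=1-\frac12\int_0^\mu q=\frac12\int_\mu^\infty q,\qquad F(\mu)=\int_0^\mu g.
$$

*The function $e^{\ell\mu}q(\mu)$ is nonincreasing and at most $1$. Consequently, for $\mu,s\ge0$,*

$$
\rho(\mu)\ge\rho_0(\mu):=1-\frac{1-e^{-\ell\mu}}{2\ell},\qquad \rho(\mu+s)\le e^{-\ell s}\rho(\mu). \tag{6}
$$

**Lemma B.5** (Decrease). *For all $\mu\ge1.8$, $g(\mu)<0$.*

Let $\mathcal A_j$ be the set of $(x_1,\dots,x_j)\in(\mathbb R^2\setminus B(\mathbf e))^j$ for which $\{0,x_1,\dots,x_j\}$ is connected at distance $1$. Put $v_j:=\mathrm{Leb}(\mathcal A_j)/(\pi^jj!)$.

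**Lemma B.6** (Tree bound). $\sum_{j\ge3}v_j(1.8/e)^j<0.722$.

**Lemma B.7** (Concavity). *The function $g$ is continuous and strictly decreasing on $[0,1.8]$.*

**Proof of Theorem 3.5.** We have $g(0)=1$. By Lemmas B.5 and B.7, $g$ has a unique zero $\mu_*<1.8$, is positive before it, and is negative after it. By Lemma B.4,

$$
g(1.5)\ge\rho_0(1.5)-0.75\,e^{-1.5\ell}>0.432-0.418>0,
$$

so $\mu_*>1.5$. All claims now follow from $F(\mu)=\int_0^\mu g$. ∎

**Proof of Corollary 3.6.** By (4), the limit is $\mu^{-1}\int_{[0,1]^2}F(\mu p)$, where $\int p\le1$.

Suppose $\mu\le\mu_*$. Then $g(\mu)\ge0$, while $g>g(\mu)$ to the left of $\mu$ and $g<g(\mu)$ to the right. Hence $F(x)<F(\mu)+g(\mu)(x-\mu)$ for $x\ne\mu$. Substituting $x=\mu p$ and integrating gives $\int F(\mu p)\le F(\mu)$, with equality only if $p=1$ almost everywhere.

Suppose $\mu>\mu_*$. Then $\int F(\mu p)\le F(\mu_*)$, with equality exactly when $p=\mu_*/\mu$ almost everywhere. ∎

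#### B.2.1. Proof of lemmas

**Proof of Lemma B.4.** Put $\lambda=\mu/\pi$ and restrict $\mathcal P$ to a growing square. We compute the limit of $\mathbb EN_1$ per unit area in two ways.

First, $N_1$ is the sum, over the points, of the reciprocal size of their component. The Mecke formula and bounded convergence give the limit $\lambda\rho(\mu)$.

Second, $N_1$ is the number of points minus the number of MST edges of length at most $1$. Insert two points at distance $t$ from each other. By the path criterion in Section A.1 and scaling, the probability that they form an MST edge tends to $q(\mu t^2)$ as their distance from the boundary tends to infinity. The Mecke formula gives the limit

$$
\lambda-\frac{\lambda^2}2\int_0^12\pi t\,q(\mu t^2)\,dt=\lambda\Big(1-\frac12\int_0^\mu q\Big).
$$

This proves the first identity. Since $|C|\ge1+|\mathcal P\cap B(0)|$, we have $\rho(\mu)\to0$ as $\mu\to\infty$, which gives the second. The product rule gives $F(\mu)=\int_0^\mu g$.

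The event defining $q$ says that the lens is empty and that no path through the points outside the lens joins $0$ to $\mathbf e$. These two events are independent. The first has probability $e^{-\ell\mu}$, and the second is a decreasing event. So $e^{\ell\mu}q(\mu)$ is nonincreasing and at most $1$. Inserting this into the two formulas for $\rho$ gives (6). ∎

**Proof of Lemma B.5.**

**Step 1: perimeter.** For $x\in C$, let $\sigma(x)$ be the length of the part of $\partial B(x)$ not covered by the other discs of $C$. Rotation invariance gives $\mathbb E\sigma(0)=2\pi q$.

For finite $C$, the sum $\sum_{x\in C}\sigma(x)$ is the boundary length of the connected set $\bigcup_{x\in C}B(x)$. By the Cauchy–Crofton formula this is at least the perimeter of its convex hull, which is at least $2\pi+2\operatorname{diam}C$. By (5),

$$
q\ge\rho+\frac1\pi\,\mathbb E\Big[\frac{\operatorname{diam}C}{|C|};\,|C|<\infty\Big]. \tag{7}
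$$

In particular $q\ge\rho\ge e^{-\mu}>0$, so $g<0$ for $\mu>2$.

**Step 2: clusters of small diameter.** We claim that for $0<t\le1$,

$$
\mathbb E\big[|C|^{-1};\operatorname{diam}C\le t\big]\le e^{-\mu}(1+\mu t^2/2). \tag{8}
$$

By (5), the left side is the probability that $\operatorname{diam}C\le t$ and $0$ is the leftmost point of $C$. The case $C=\{0\}$ contributes $e^{-\mu}$.

Otherwise let $x$ be the point of $C$ farthest from $0$, and put $s=|x|\le t$. Then $C$ lies in the right half-disc $D_s$ of radius $s$ about $0$. So $(B(0)\cup B(x))\setminus D_s$ contains no Poisson point. Since

$$
\mathrm{Leb}(B(x)\setminus B(0))=\int_0^s\sqrt{4-u^2}\,du\ge\sqrt3\,s\ge\frac{\pi s^2}2,
$$

this empty region has area at least $\pi$. Integrating over $x\in D_t$ with the Mecke formula bounds the contribution by $(\mu t^2/2)e^{-\mu}$. This proves (8).

**Step 3: the range $1.8\le\mu\le2$.** We have

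$$
e^\mu\rho_0(\mu)=\frac{e^{(1-\ell)\mu}-(1-2\ell)e^\mu}{2\ell}.
$$

This increases on $[0,2]$, because $(1-2\ell)e^{2\ell}<0.48<1-\ell$. Its value at $1.8$ is $2.140\ldots$, so $e^{-\mu}\le\rho/2.1$ on our range. Integrating (8) over $t\in[0,1]$ gives

$$
\mathbb E\Big[\frac{\operatorname{diam}C}{|C|};\,|C|<\infty\Big]\ge\rho-e^{-\mu}\Big(1+\frac\mu6\Big)\ge\Big(1-\frac{4/3}{2.1}\Big)\rho>0.365\,\rho.
$$

By (7), $\mu q\ge1.8\,(1+0.365/\pi)\rho>2.009\,\rho$. Hence $g<0$. ∎

**Proof of Lemma B.6.**

**Step 1: angle constraints.** Take a configuration of distinct points in $\mathcal A_j$, and an MST of $\{0,x_1,\dots,x_j\}$ rooted at $0$. Its edges have length at most $1$, and edges sharing a vertex make angles of at least $60^\circ$.

If $x$ is a child of the root, then $|x|\le1=|\mathbf e|<|x-\mathbf e|$. So the direction of $x$ also makes an angle of at least $60^\circ$ with $\mathbf e$. We treat $\mathbf e$ as the parent of the root.

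**Step 2: volume for one tree.** Take $d$ independent uniform directions and one fixed direction. By the law of uniform spacings, they are pairwise at least $60^\circ$ apart with probability $(1-(d+1)/6)_+^d$. Write this probability as $d!\,\phi_d$, so that

$$
\phi(T):=\sum_{d\ge0}\phi_dT^d=1+\frac23T+\frac{T^2}8+\frac{T^3}{162}+\frac{T^4}{31104}.
$$

Fix a tree on the labels $\{0,\dots,j\}$, rooted at $0$, in which vertex $i$ has $d_i$ children. Use the edge vectors as coordinates and integrate from the leaves towards the root. The configurations obeying the constraints of Step 1 for this tree have volume $\pi^j\prod_id_i!\,\phi_{d_i}$.

**Step 3: summing over trees.** The factor $\prod_id_i!$ counts the orderings of the children. Each rooted ordered tree with $j$ non-root vertices has $j!$ labellings. Therefore $v_j\le t_j$, where $t_j$ is the sum of $\prod_i\phi_{d_i}$ over unlabelled rooted ordered trees with $j$ non-root vertices. In particular,

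$$
t_0=1,\qquad t_1=\frac23,\qquad t_2=\frac49+\frac18=\frac{41}{72}.
$$

Put $z=0.6622>1.8/e$. Decomposing a tree at its root gives $\sum_jt_jz^j=\lim_k\phi(T_k)$, where $T_0=0$ and $T_{k+1}=z\phi(T_k)$. Now $\phi(1.6)<2.4122$ and $2.4122\,z<1.6$. By induction $T_k\le1.6$ for all $k$, so $\sum_jt_jz^j<2.4122$. The terms $j=0,1,2$ sum to more than $1.6911$. The remaining terms therefore sum to less than $0.722$. ∎

**Proof of Lemma B.7.** Let $0<\mu\le1.8$, so that $C$ is almost surely finite.

**Step 1: cluster expansion.** For $\mathbf x\in\mathcal A_j$, let $\pi a(\mathbf x)$ be the area of $B(0)\cup B(x_1)\cup\dots\cup B(x_j)$. The Mecke formula gives

$$
\mu^2q(\mu)=\sum_{j\ge0}\int_{\mathcal A_j}\mu^{j+2}e^{-\mu a(\mathbf x)}\,\frac{d\mathbf x}{\pi^jj!}.
$$

The termwise derivative of the right side is $\mu D(\mu)$, where $D=\sum_jD_j$ and

$$
D_j(\mu):=\mu^j\int_{\mathcal A_j}\big(j+2-\mu a(\mathbf x)\big)e^{-\mu a(\mathbf x)}\,\frac{d\mathbf x}{\pi^jj!}.
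$$

**Step 2: small clusters.** Add the discs one at a time along a spanning tree. Each new disc overlaps its parent in area at least $\pi\ell$, so $a(\mathbf x)\le1+0.609j$.

For $j=2$ this gives $\mu a<4$, so $D_2\ge0$. For $j=1$ it gives $\mu a<2.9$. As $v_1=1-\ell>0.6$, we obtain $D_1\ge0.06\,\mu e^{-2.9}$. Finally $D_0=(2-\mu)e^{-\mu}$, which decreases on our range. Hence

$$
D_0+D_1+D_2\ \ge\
\begin{cases}
0.3\,e^{-1.7}>0.054, & \mu\le1.7,\\
0.2\,e^{-1.8}+0.102\,e^{-2.9}>0.038, & 1.7\le\mu\le1.8.
\end{cases}
$$

**Step 3: large clusters.** The minimum of $(j+2-y)e^{-y}$ over $y$ is $-e^{-j-3}$. By Lemma B.6, the negative parts of the integrands with $j\ge3$ contribute at most

$$
e^{-3}\sum_{j\ge3}v_j(\mu/e)^j<0.722\,e^{-3}<0.036.
$$

Thus $D>0.002$ on $(0,1.8]$.

**Step 4: conclusion.** The negative parts are summable uniformly in $\mu$. Fubini–Tonelli therefore gives $\mu^2q(\mu)=\int_0^\mu uD(u)\,du$. So $q$ and $g$ are locally absolutely continuous on $(0,1.8]$, and almost everywhere

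$$
g'=-q-\frac{\mu q'}2=-\frac{(\mu^2q)'}{2\mu}=-\frac D2<0.
$$

Continuity at $0$ follows from $\rho(\mu)\to1$ and $\mu q(\mu)\to0$. ∎

### B.3. Theorem 3.7

**Auxiliary lemmas.** We drop the subscript from $h_\theta$ and $H_\theta$. The first lemma shows that the shape of $F$ survives averaging over a window. The second realizes the worst reverse copulas by actual ANMs.

**Lemma B.8** (Tangent inequality). *For $\theta\in(0,1)$, equation (3) has a unique positive root $\nu_\theta$. It lies in $(\mu_*,\mu_*/\theta^2)$ and is the unique maximizer of $H$. For $\theta\in[0,1)$ and finite $\nu\in(0,\nu_\theta]$, there is a number $G(\nu)$ such that*

$$
H(x)<H(\nu)+G(\nu)(x-\nu)\qquad\text{for all }x\ge0,\ x\ne\nu. \tag{9}
$$

**Lemma B.9** (Modulated Gaussian causes). *Let $\varphi_v$ be the $\mathcal N(0,v)$ density. Let $w$ be smooth, positive and $1$-periodic, with $\int_0^1w=1$. Let $X$ have density proportional to $\varphi_1(x)w(Lx)$, and let $Y=X+\varepsilon$ with $\varepsilon\sim\mathcal N(0,1)$ independent of $X$. As $L\to\infty$, the reverse copula density $c_L$ satisfies*

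$$
\int_{[0,1]^2}H(\nu c_L)\to\int_0^1H(\nu w).
$$

**Proof of Theorem 3.7.** Lemma B.8 gives the claims about $\nu_\theta$. By Theorem 3.4, the stated equivalence follows from (i) and (ii).

**Part (i).** Substitute $x=\nu c(z)$ in (9) and integrate over $[0,1]^2$. The linear term vanishes because $\int c=1$. The inequality is strict on the set $\{c\ne1\}$, which has positive measure. Hence $\int H(\nu c)<H(\nu)$.

**Part (ii).** Since $H\le H(\nu_\theta)$, the claimed value is a lower bound. It is negative because the maximizer of $H$ is unique.

Given $\eta\in(0,1)$, choose $w$ as in Lemma B.9 with $w=\nu_\theta/\nu$ on $[0,1-\eta]$. This is possible because $\nu_\theta/\nu<1$. As $H\ge0$,

$$
\lim_{L\to\infty}\int H(\nu c_L)\ge(1-\eta)H(\nu_\theta).
$$

Letting $\eta\downarrow0$ shows that the lower bound is approached. For small $\eta$ and large $L$ these models have $\Delta<0$. Their reverse copula is therefore not uniform, so they are identifiable.

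**Part (iii).** The pair $(Y,X-m(Y))$ has a positive density, so $c>0$ almost everywhere. Since $\int c=1$ and $c$ is not constant, the set $\{0<c<1\}$ has positive measure. On this set, (6) gives $h(\nu c)\ge e^{\ell\theta^2\nu(1-c)}h(\nu)$. Therefore

$$
\frac{\int H(\nu c)}{H(\nu)}\ \ge\ \int_{\{c<1\}}c\,e^{\ell\theta^2\nu(1-c)}.
$$

By monotone convergence the right side tends to infinity as $\nu\to\infty$. Once it exceeds $1$, we have $\Delta(\theta,\nu)<0$. ∎

#### B.3.1. Proof of lemmas

**Proof of Lemma B.8.** By Lemma B.4 and Fubini's theorem, $H(\nu)=\int_0^\nu G$, where

$$
G(\nu):=\frac1{1-\theta}\int_\theta^1g(\nu s^2)\,ds.
$$

For almost every $s$ we have $2g(\nu s^2)=\rho(\nu s^2)+\frac d{ds}\big(s\rho(\nu s^2)\big)$. Hence

$$
2(1-\theta)G(\nu)=\int_\theta^1\rho(\nu s^2)\,ds+\rho(\nu)-\theta\rho(\theta^2\nu). \tag{10}
$$

**Case $\theta=0$.** By (10), $G=(h+\rho)/2$, which is strictly decreasing by (6). So $H$ is strictly concave, and (9) holds for every $\nu$.

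**Case $\theta>0$.** By (10), equation (3) says that $G(\nu)=0$. Fix a level $y\in[0,1)$. By Lemmas B.5 and B.7, there is $t_y>0$ such that $g(t^2)>y$ for $t<t_y$ and $g(t^2)<y$ for $t>t_y$. Consider the locally absolutely continuous function

$$
J(b):=\int_{\theta b}^b\big(g(t^2)-y\big)\,dt=(1-\theta)\,b\,\big(G(b^2)-y\big).
$$

It is positive for $0<b\le t_y$ and negative for $b\ge t_y/\theta$. For almost every $b$ between these values,

$$
J'(b)=\big(g(b^2)-y\big)-\theta\big(g(\theta^2b^2)-y\big)<0.
$$

So $G$ takes the value $y$ exactly once, is larger before that point, and is smaller after it.

Taking $y=0$, for which $t_0^2=\mu_*$, gives all the claims about $\nu_\theta$. Now let $0<\nu\le\nu_\theta$. Then $G(\nu)\in[0,1)$, because $g<1$ on $(0,\infty)$. Taking $y=G(\nu)$ shows that $G>G(\nu)$ on $(0,\nu)$ and $G<G(\nu)$ on $(\nu,\infty)$. Integrating from $\nu$ to $x$ gives (9). ∎

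**Proof of Lemma B.9.**

**Step 1: the reverse regression.** With $Z_L$ the normalizing constant, the density of $(X,Y)$ is

$$
Z_L^{-1}\varphi_2(y)\,\varphi_{1/2}(x-y/2)\,w(Lx).
$$

Let $\hat w_k$ be the Fourier coefficients of $w$, so that $\hat w_0=1$ and $|\hat w_k|\le1$. Put

$$
A_L(y):=\int\varphi_{1/2}(x-y/2)\,w(Lx)\,dx=\sum_{k\in\mathbb Z}\hat w_k\,e^{-\pi^2k^2L^2}e^{\pi ikLy}.
$$

Then $\|A_L-1\|_\infty+\|A_L'\|_\infty=O(Le^{-\pi^2L^2})$. It follows that $Z_L\to1$ and that $p_Y=\varphi_2A_L/Z_L=(1+o(1))\varphi_2$ uniformly. Differentiating under the integral gives

$$
m(y)=y/2+b_L(y),\qquad b_L:=A_L'/A_L,\qquad L\|b_L\|_\infty\to0.
$$

**Step 2: the reverse copula.** Put $R=X-m(Y)$. Since $\log w$ is Lipschitz,

$$
\begin{aligned}
p_{Y,R}(y,r)&=Z_L^{-1}\varphi_2(y)\,\varphi_{1/2}(r+b_L(y))\,w\big(L(r+y/2+b_L(y))\big)\\
&=(1+o(1))\,\varphi_2(y)\,\varphi_{1/2}(r)\,w\big(L(r+y/2)\big),
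\end{aligned}
$$

uniformly for $y\in\mathbb R$ and $r$ in bounded sets. Integrating over $y$ gives, locally uniformly in $r$,

$$
p_R(r)=(1+o(1))\,\varphi_{1/2}(r)A_L(2r)=(1+o(1))\,\varphi_{1/2}(r).
$$

In particular the laws of $R$ are tight. Since $L(R+Y/2)=LX+o(1)$, we obtain

$$
\Lambda_L:=\frac{p_{Y,R}(Y,R)}{p_Y(Y)\,p_R(R)}=(1+o_{\mathbb P}(1))\,w(LX).
$$

**Step 3: averaging.** The variable $\Lambda_L$ is $c_L$ evaluated at a point drawn from $c_L$. The function $h$ is bounded and continuous, and $w$ is bounded. Therefore

$$
\int H(\nu c_L)=\nu\,\mathbb E\,h(\nu\Lambda_L)=\nu\,\mathbb E\,h(\nu w(LX))+o(1)=Z_L^{-1}\!\int\varphi_1(x)\,H(\nu w(Lx))\,dx+o(1).
$$

The function $H(\nu w)$ is continuous and $1$-periodic. By the Riemann–Lebesgue lemma, the last integral tends to $\int_0^1H(\nu w)$. ∎
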